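# Bregman Proximal Stochastic Gradient Methods without Bounded Iterates: Limit Directions and a Stepsize Threshold on Definable Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for the iterates of variance-reduced Bregman methods usually assume that the iterates are bounded. This assumption fails on graph regularized nonnegative matrix factorization (NMF). We study what happens without it, when the kernel is a radial polynomial and every term of the objective is bounded below and definable in an o-minimal structure.

Suppose that the estimator (SAGA, SVRG or SARAH) uses no gradient more than $T$ iterations old. Suppose also that the stepsize obeys the usual deterministic rule and is at most a small multiple of $1/T$. Then every run, for every choice of minibatches, either converges to a critical point or escapes to infinity in a limit direction. The regularizer may be nonconvex if there is no extrapolation, and safeguarded extrapolation is allowed if it is weakly convex.

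The order $1/T$ cannot be improved. On one semialgebraic problem in $\mathbb R^5$ with the Euclidean kernel, uniformly sampled SARAH from a suitable distant starting point has no limit direction, with probability arbitrarily close to one. This happens at all small stepsizes above a constant times $1/T$. For loopless SARAH it happens at all sufficiently small stepsizes.

## 1 Introduction

We study the composite problem
$$\min_{x\in\mathbb R^d}\ \Phi(x):=f(x)+h(x),\qquad f=\frac1n\sum_{i=1}^nf_i, \tag{1}$$
where each $f_i$ is smooth relative to a kernel $\psi$, and $h$ may be nonsmooth and nonconvex. For this problem Wang, Liu, Cui and Han (2024) proposed BPSGE, which combines a Bregman proximal step, extrapolation and variance reduction.

Their theorem on the whole sequence assumes that the sequence is bounded. Their first application, graph regularized NMF, has only trivial critical points when the graph is connected, so useful runs escape to infinity (Proposition 2). The clusters are computed from a factor whose overall scale is irrelevant. What matters there is whether the *normalized* iterates converge.

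**Bregman type methods.** Bolte et al. (2018) proved that bounded Bregman proximal gradient (BPG) sequences converge, using the Kurdyka–Łojasiewicz (KŁ) method of Attouch, Bolte and Svaiter (2013). Boundedness is also assumed for the inertial method of Mukkamala et al. (2020) and in the stochastic KŁ analysis of Driggs et al. (2021). Zhang (2024) obtained variance-reduced complexity bounds under kernel conditioning, but those bounds concern approximate stationarity.

**Trajectories that escape.** Kurdyka, Mostowski and Parusiński (2000) proved Thom's conjecture that analytic gradient trajectories approach their limits in a definite direction. Grandjean (2007) treated semialgebraic flows at infinity. Do, Jentzen and Kuckuck (2026) proved both statements for $C^1$ gradient flows in every o-minimal structure. Their theorem is the continuous-time counterpart of our positive result. Related work covers evolution equations (Choi and Hung 2024), gradient flow on homogeneous networks (Ji and Telgarsky 2020), and gradient descent on nearly homogeneous networks (Cai et al. 2025).

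| Work | Dynamics | $h$ | Boundedness assumed | Conclusion |
|---|---|---|---|---|
| Bolte et al. (2018) | BPG | nonconvex | yes | limit point |
| Wang et al. (2024) | BPSGE | weakly convex | yes | finite expected length |
| Do et al. (2026) | gradient flow | none | no | limit direction |
| Theorem 1 | BPSGE, memory $T$, stepsize $O(1/T)$ | weakly convex, or nonconvex without extrapolation | no | limit point or direction on every run |
| Theorem 2 | SARAH, stepsize $\gtrsim1/T$ or loopless | convex | no | limit direction can fail |

*Table 1: Results on the whole trajectory.*

The two inequalities behind the KŁ method, sufficient decrease and relative error, cannot give a limit direction. For $\Phi=1/\|x\|$ near infinity they permit an outward spiral. One must decide whether extrapolation and stale gradients can convert outward motion into rotation. Our contributions are the following.

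- Under Assumptions 1 and 2, every run of BPSGE converges to a critical point or in direction, with finite length in either case (Theorem 1).
- For SARAH with the Euclidean kernel and epoch length $T$, the stepsize threshold for this guarantee has order $1/(LT)$, where $L$ is the smoothness constant of the components (Theorem 2). The customary stepsize of order $1/(L\sqrt T)$ exceeds this threshold for large $T$. For the loopless estimator of Wang et al., reducing the stepsize never restores the guarantee.
- For graph regularized NMF, the rescaled clustering factor of an escaping run converges whenever the limit of the other normalized factor has full row rank (Proposition 2).

Section 2 collects the tools, and Section 3 describes the method. Section 4 states the results, Section 5 applies them, and Section 6 concludes. Proofs are in the appendix.

## 2 Preliminary

**Definition 1 (radial polynomial kernel).** We take $\psi(x)=\omega(\|x\|)$, where $\omega(r)=\sum_{j=1}^{m/2}\omega_jr^{2j}$, all $\omega_j\ge0$, and $\omega_1,\omega_{m/2}>0$. Write
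$$D(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle,\qquad \lambda(r)=\omega'(r)/r.$$

This class contains the Euclidean kernel and the quartic kernel used for NMF. We have $\nabla\psi(x)=\lambda(\|x\|)x$, and the eigenvalues of $\nabla^2\psi(x)$ lie between $\lambda(\|x\|)$ and $(m-1)\lambda(\|x\|)$. Integrating along a segment gives
$$D(x,y)\ge\omega_1\|x-y\|^2,\qquad D(x,y)\asymp\lambda(\max\{\|x\|,\|y\|\})\,\|x-y\|^2, \tag{2}$$
with constants depending only on $\psi$.

**Definition 2 (Bolte et al. 2018; Mukkamala et al. 2020).** A $C^1$ function $f$ is $(\bar L,\underline L)$-smooth adaptable if $\bar L\psi-f$ and $\underline L\psi+f$ are convex, where $\bar L,\underline L\geq0$.

If $f_i$ is $(L,L)$-smooth adaptable, then
$$\|\nabla f_i(x)-\nabla f_i(y)\|\le(m-1)L\lambda(R)\|x-y\|\qquad(\|x\|,\|y\|\le R). \tag{3}$$

We write $\hat\partial$ and $\partial$ for the Fréchet and limiting subdifferentials. Suppose that $x(\cdot)$ and $\Phi\circ x$ are differentiable at $t$, and that $w\in\hat\partial\Phi(x(t))$. The subgradient inequality on both sides of $t$ gives the chain rule $(\Phi\circ x)'(t)=\langle w,x'(t)\rangle$.

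"Definable" refers to a fixed o-minimal expansion of the real field. Semialgebraic sets are always definable. By Speissegger (1999), we may assume that the exponential function is definable. We use two standard facts (van den Dries 1998).

- **Monotonicity.** A definable function of one variable is piecewise $C^1$ and monotone. In a definable family, the number of pieces is bounded and their endpoints are definable.
- **Choice.** A definable family of nonempty sets has a definable selection.

**Definition 3.** A definable function $a(s)$, given for large $s$, is *negligible* if $a(s)\ge s^{-2}$ and $\int^\infty a<\infty$.

A negligible function tends to $0$. The limit of $(\log a)'$ exists by monotonicity and must be $0$, so $a(s+u)/a(s)\to1$ uniformly for $|u|\le1$. The derivative of a bounded definable function is eventually dominated by a negligible function.

Let $\mathcal W$ be a definable set with a definable map $s:\mathcal W\to\mathbb R$. An *arc* is a definable selection $W(s)$ of an element over each large $s$.

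**Lemma 1.** *Let $\mathcal P(W,\alpha)$ be a definable property that persists when $\alpha>0$ increases. Suppose that each arc admits a negligible $a$ such that $\mathcal P(W(s),a(s))$ holds for large $s$. Then a single negligible $a$ gives $\mathcal P(W,a(s(W)))$ for all $W$ with $s(W)$ large.*

The next lemma is a parametric form of the talweg argument of Kurdyka (1998) and Bolte et al. (2010).

**Lemma 2.** *Let $\mathcal S$ be a definable set of tuples $(s,v,y,\mu)$, with $s,v\in\mathbb R$, $y$ in a bounded set, and $\mu\ge0$. Suppose that for fixed $s$, every definable curve $v\mapsto(y(v),\mu(v))$ in $\mathcal S$ satisfies $\mu\|y'\|\ge1$ almost everywhere.*

*Then there is a bounded definable $G(s,v)$, nondecreasing and absolutely continuous in $v$, with the following property. For each $s$ and almost every $v$, we have $\partial_vG(s,v)\ge1/\mu$ whenever $(s,v,y,\mu)\in\mathcal S$.*

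## 3 Algorithm

**Assumption 1.** The kernel is as in Definition 1. Each $f_i$ is $(L,L)$-smooth adaptable, $f$ is $(\bar L,\underline L)$-smooth adaptable, and $h$ is proper and lower semicontinuous. Each of $f_1,\dots,f_n,h$ is definable and bounded below.

**Algorithm 1 (BPSGE of Wang et al., with constant stepsize).** Choose $x_0\in\operatorname{dom}h$, and put $x_j=\bar x_j=x_0$ for $j<0$. For $k=0,1,\dots$:

1. Choose $\beta_k\in[0,1)$ and set $\bar x_k=x_k+\beta_k(x_k-x_{k-1})$.
2. Form an estimate $g_k=\nabla f(\bar x_k)+e_k$.
3. Choose any
$$x_{k+1}\in\operatorname*{argmin}_x\ h(x)+\langle g_k,x\rangle+\tfrac1\eta D(x,\bar x_k). \tag{4}$$

**Definition 4.** The estimator has *memory $T$* if, for every $k$,
$$e_k=\sum_{j=0}^{T-1}\sum_{i=1}^n\nu_{kij}\big(\nabla f_i(\bar x_{k-j})-\nabla f_i(\bar x_{k-j-1})\big),\qquad\sum_i|\nu_{kij}|\le2\ \text{ for each }j. \tag{5}$$
Exact gradients have memory $0$.

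**Proposition 1.** *SAGA (Defazio et al. 2014) has memory $T$ if no stored gradient is more than $T$ iterations old. SVRG (Johnson and Zhang 2013) and SARAH (Nguyen et al. 2017) have memory $T$ if a full gradient is computed at least every $T$ iterations.*

For example, SAGA with random reshuffling and batch size $b$ dividing $n$ has memory $2n/b$.

**Assumption 2.** The estimator has memory $T$, and one of the following holds.

- **(a)** $\beta_k=0$ for all $k$. Put $A=1-\eta\bar L$ and $B=0$.
- **(b)** $h+\alpha\psi$ is convex for some $\alpha\ge0$, $\eta\bar L\le1$, and $D(x_k,\bar x_k)\le\rho D(x_{k-1},x_k)$ for all $k$. Put $A=1-\eta\alpha$ and $B=(1+\eta\underline L)\rho$.

In addition,
$$A>B\qquad\text{and}\qquad\eta TK\le A-B. \tag{6}$$
Here $K=C_\psi L$ if $m=2$, and $K=C_\psi\,(L+\Phi(x_0)-\inf\Phi)$ otherwise. The constant $C_\psi$ depends only on $\psi$ and is fixed in the proof of Lemma 3.

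**Remark 1.** Case (a) needs no convexity of $h$. Case (b) uses the extrapolation safeguard of Wang et al. For $T=0$, condition (6) is the usual deterministic rule. None of its constants involves a bound on the iterates.

## 4 Convergence Analysis

In Sections 4.1 and 4.2, Assumptions 1 and 2 hold and one run is fixed. The positive constants $c,C$ may change from line to line and do not depend on $k$.

### 4.1 Descent Analysis

Put $N=T+1$. Let $D_k=D(x_{k+1},x_k)$ in case (a) and $D_k=D(x_k,x_{k+1})$ in case (b). Define the linear form
$$E(u_0,\dots,u_N)=\frac{Au_0-Bu_1}{\eta}-\gamma\sum_{j=1}^N(u_0+u_j). \tag{7}$$
Here $\gamma=0$ if $T=0$. Otherwise $\gamma=C_\psi'L$, with $C_\psi'\ge6(m-1)$ fixed in the next proof.

**Lemma 3.** *The coefficients of $E$ have a positive sum, and*
$$\Phi(x_{k+1})\le\Phi(x_k)-E(D_k,\dots,D_{k-N}). \tag{8}$$
*Moreover, $\sum_kD_k<\infty$ and $\Phi(x_k)\to\Phi_\infty\le\Phi(x_0)$. Put $F=\Phi-\Phi_\infty$. There are $b_j>0$ such that*
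$$\Psi_k:=F(x_k)+\sum_{j=1}^Nb_jD_{k-j}\quad\text{satisfies}\quad0\le\Psi_{k+1}\le\Psi_k-c\sum_{j=0}^ND_{k-j}. \tag{9}$$

Optimality in (4) supplies the subgradient
$$w_{k+1}:=\nabla f(x_{k+1})-g_k-\tfrac1\eta\big(\nabla\psi(x_{k+1})-\nabla\psi(\bar x_k)\big)\in\hat\partial\Phi(x_{k+1}).$$

**Lemma 4.** *Either $\|x_k\|\to\infty$, or $(x_k)$ has finite length and converges to a point $x_*$ with $0\in\partial\Phi(x_*)$ and $\Phi(x_*)=\Phi_\infty$.*

### 4.2 Global Convergence Analysis

Assume now that $\|x_k\|\to\infty$. As in Kurdyka et al. (2000), we separate radial and angular motion. Write
$$s=\log\|x\|,\qquad\theta=x/\|x\|,\qquad\Lambda=\Lambda(s)=e^{2s}\lambda(e^s).$$

A *state* is a triple $(x,w,v)$ with $\|x\|\ge1$, $w\in\hat\partial\Phi(x)$ and $|v-F(x)|\le1$. The gap $v-F(x)$ will hold the memory of the algorithm. Define $\xi$ by $v=F(x)+\Lambda\xi|\xi|$, and put
$$q=\langle w,x\rangle,\qquad p=\|x\|\,\|w-\langle w,\theta\rangle\theta\|,\qquad P=p+2\Lambda|\xi|.$$
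We have $|\xi|\le\Lambda^{-1/2}$ and $0<\Lambda'\le m\Lambda$. Along a definable curve of states, the chain rule therefore gives
$$|v'-qs'|\le P\big(\|\theta'\|+|\xi'|+m\Lambda^{-1/2}|s'|\big)\quad\text{almost everywhere.} \tag{10}$$
Apply Lemma 2 with $y=(\theta,\xi)$ and $\mu=2P$, and double the result. We obtain a bounded definable $G$ such that, for each $s$ and almost every $v$,
$$\partial_vG(s,v)\ge1/P\quad\text{for every state over }(s,v). \tag{11}$$

States whose radial slope $q$ dominates lie near finitely many curves in the $(s,v)$-plane.

**Lemma 5.** *Fix $M\ge1$, and call a state radial if $q\ne0$ and $P\le M|q|$. There are $v_0,H>0$ and finitely many definable $C^1$ functions $\varsigma_j$, each defined on $(0,v_0]$ or $[-v_0,0)$, with the following properties. Put $\mathcal Z_j=\{(s,v):|s-\varsigma_j(v)|\le H\}$. For all states with $s$ large:*

1. *If $(s,v)\in\mathcal Z_j$, then $2(|q|+P)\,|\varsigma_j'(v)|\ge1$.*
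2. *If the state is radial and $0<|v|\le v_0$, then $vq<0$. Moreover, $(s,v)\in\mathcal Z_j$ for some $j$ with $|\varsigma_j'(v)|\le2/|q|$.*

A subscript $k$ on $s,\theta,\Lambda,F,p,q$ refers to $(x_k,w_k)$. Put
$$\vartheta_k=\|\theta_{k+1}-\theta_k\|,\qquad\sigma_k=s_{k+1}-s_k,\qquad Q_k=-\frac{\eta\,q_{k+1}}{\|x_{k+1}\|^2\,\omega''(\|x_{k+1}\|)},$$
$$\kappa_k^2=\sum_{j=0}^N\vartheta_{k-j}^2,\qquad\tau_k=\max_{0\le j\le N}\frac{\|x_{k-j+1}-x_{k-j}\|}{\|x_{k+1}\|},\qquad E_k=\tfrac12E(\vartheta_k^2,\dots,\vartheta_{k-N}^2).$$
Thus $\kappa_k$ measures recent angular motion, and $\tau_k$ measures all recent relative motion. By (2) and Lemma 3, $\Lambda_{k+1}\tau_k^2\to0$. For large $k$ we also have
$$\tau_k\asymp\kappa_k+\sum_{j=0}^N|\sigma_{k-j}|,\qquad |q_{k+1}|\asymp\Lambda_{k+1}|Q_k|.$$

In case (b), $D(x_k,\bar x_k)=(\beta_k^2+o(1))D(x_{k-1},x_k)$. Set $\beta_k=0$ when $x_k=x_{k-1}$, and enlarge $\rho$ slightly while keeping the coefficient sum of $E$ positive. Then eventually $\beta_k\le\bar\beta:=\sqrt\rho<1$. In case (a), put $\bar\beta=0$.

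The central estimate is an angular version of (8). Radial motion enters its errors only with a negligible weight.

**Lemma 6.** *For every $\varepsilon\in(0,1)$ there is a negligible $a$ such that the following hold for large $k$, with $a_k=a(s_{k+1})$ and $C$ independent of $\varepsilon$. First,*
$$\frac{p_{k+1}}{\Lambda_{k+1}}+|\sigma_k-\beta_k\sigma_{k-1}-Q_k|\le C\kappa_k+a_k\tau_k. \tag{12}$$
*Second, for every $\xi\in[0,1]$,*
$$G\Big(s_{k+1},F_{k+1}+\Lambda_{k+1}\big[(1-\varepsilon)\xi^2+E_k-\varepsilon\kappa_k^2-a_k^2\tau_k^2\big]\Big)\le G(s_k,F_k+\Lambda_k\xi^2)+a_k\tau_k. \tag{13}$$

**Lemma 7.** *For every negligible $\hat a$ there are $k_0$ and $C$ such that, for all $l\geq k_0$,*
$$\sum_{k=k_0}^l\hat a(s_{k+1})\tau_k\le C+C\sum_{k=k_0}^l\hat a(s_{k+1})\kappa_k.$$

**Theorem 1.** *Under Assumptions 1 and 2, every run of Algorithm 1 satisfies exactly one of the following.*

1. *$\sum_k\|x_{k+1}-x_k\|<\infty$, and $x_k$ converges to a critical point of $\Phi$.*
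2. *$\|x_k\|\to\infty$, and for some $k_0$,*
$$\sum_{k\ge k_0}\left\|\frac{x_{k+1}}{\|x_{k+1}\|}-\frac{x_k}{\|x_k\|}\right\|<\infty.$$
*In particular, $x_k/\|x_k\|$ converges.*

### 4.3 Sharpness of the Stepsize Condition

Take $\psi=\frac12\|\cdot\|^2$ and $\beta_k=0$. Each epoch of SARAH starts with $g_k=\nabla f(x_k)$. Within an epoch,
$$g_k=g_{k-1}+\nabla f_{i_k}(x_k)-\nabla f_{i_k}(x_{k-1}),$$
with independent uniform indices $i_k$. In the *looped* version, every epoch has length $T$. In the *loopless* version, each iteration independently starts a new epoch with probability $\mathsf p\in(0,1)$.

**Theorem 2.** *There are constants $\eta_0,C_0>0$ and an instance of (1) with $d=n=5$ as follows. The $f_i$ are bounded and semialgebraic, with globally Lipschitz gradients, and $h$ is the indicator of a polyhedron. Consider either*

- *looped SARAH with $C_0/T\le\eta\le\eta_0$, or*
- *loopless SARAH with $0<\eta\le\eta_0\mathsf p$.*

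*For every $\varepsilon>0$ there is an initial point from which, with probability at least $1-\varepsilon$, $\|x_k\|\to\infty$ and $x_k/\|x_k\|$ does not converge.*

**Remark 2.** Theorem 1 applies to looped SARAH when $\eta LT$ is below an absolute constant, so the two theorems match up to a constant factor. In the example, the iterate alternates between two outward directions. After each alternation it starts to fall down a slope, and a rare sample pattern can pull it back. Successive falls begin at geometrically smaller scales. This gives the pattern enough opportunities that the probabilities of an uninterrupted fall are summable.

## 5 Application to Graph Regularized NMF

Let $\mathcal L$ be the Laplacian of a connected graph on the rows of a data matrix $X$, and let $\mu_0>0$. Consider
$$\min_{U,V\ge0}\ \tfrac12\|X-UV\|_F^2+\tfrac{\mu_0}2\operatorname{Tr}(U^\top\mathcal LU).$$
Splitting the residual by columns gives nonnegative quartic components. Hence Assumption 1 holds with the quartic kernel that Wang et al. use for this problem.

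The model's scale defect was noted by Gu, Ding and Han (2011), and Yang (2026) adds controls to prevent it. We describe the unmodified iteration. Let $\Phi_{\rm mean}$ be half the squared error of replacing every row of $X$ by the mean row.

**Proposition 2.** *Suppose that Assumption 2 holds and $\Phi_\infty<\Phi_{\rm mean}$, as is the case when $\Phi(x_0)<\Phi_{\rm mean}$. Then $r_k=\|(U_k,V_k)\|\to\infty$, and $(U_k,V_k)/r_k$ has a limit $(\bar U,\bar V)$. If $\bar V$ has full row rank, then*
$$r_kU_k\to\operatorname*{argmin}_{U\ge0}\|X-U\bar V\|_F.$$

Theorem 1 also covers NMF with $\ell_0$ constraints, through case (a).

## 6 Conclusion

For radial polynomial kernels and definable terms that are bounded below, the boundedness assumption can be removed from the analysis of BPSGE when stepsize times memory is small. The conclusion becomes convergence to a point or in direction. Beyond that threshold, SARAH can lose the limit direction even with uniform sampling. SAGA with independent sampling has unbounded memory and is covered by neither theorem.

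## Appendix: Mathematical Proofs

### Proof of Lemma 1

Let $a_0(s)$ be the infimum of $1$ and all $\alpha>0$ for which $\mathcal P(W,\alpha)$ holds for every $W$ over $s$. This function is definable. If it is not eventually zero, choice gives an arc on which $\mathcal P(W(s),a_0(s)/2)$ fails. Then $a_0/2$ is eventually smaller than the negligible function of that arc. In either case $a_0$ is integrable and eventually below $1$, so $2a_0+s^{-2}$ works. ∎

### Proof of Lemma 2

Consider a bounded definable family of curves. By monotonicity, the integrals of $\|y'\|_1$ are uniformly bounded. Their partial integrals are definable, since they are sums of boundedly many increments of monotone coordinates.

Let $\mu_*(s,v)$ be the infimum of $\mu$ over $(s,v)$. Suppose that $\mu_*(s,\cdot)$ vanished on an interval $J$. Choice would give a definable family of curves, indexed by $\epsilon>0$, with $\mu\le\epsilon$ and hence with length at least $|J|/\epsilon$. This is impossible.

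Where $0<\mu_*<\infty$, choose $y(s,v)$ definably with $\mu\le2\mu_*$. Set $G(s,v)=2\int_{-\infty}^v\|\partial_vy\|_1$, with the integrand equal to zero elsewhere. Then $\partial_vG\ge1/\mu_*$ almost everywhere. ∎

### Proof of Proposition 1

Let $I_k$ be the minibatch, of size $b$. For SAGA with stored ages $t_i\le T$,
$$e_k=\sum_i\big(\mathbf 1_{i\in I_k}/b-1/n\big)\big(\nabla f_i(\bar x_k)-\nabla f_i(\bar x_{k-t_i})\big).$$
Telescoping each difference gives (5). SVRG is the case of equal ages. For SARAH, take $\nu_{kij}=\mathbf 1_{i\in I_{k-j}}/b-1/n$ if $k-j$ is later than the last full gradient, and $\nu_{kij}=0$ otherwise. ∎

### Proof of Lemma 3

Write $x^+=x_{k+1}$, $\bar x=\bar x_k$, $g=g_k$ and $\Delta_k=x_{k+1}-x_k$. Put $A_0=0$ in case (a) and $A_0=A$ in case (b).

In case (b), the function minimized in (4) remains convex after subtracting $(A/\eta)\psi$. So in both cases its value at $z$ exceeds its minimum by at least $(A_0/\eta)D(z,x^+)$. Adding smooth adaptability at an arbitrary base point $\bar z$ gives
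$$\begin{aligned}\Phi(x^+)-\Phi(z)\le{}&\langle\nabla f(\bar z)-g,x^+-z\rangle+\bar LD(x^+,\bar z)+\underline LD(z,\bar z)\\&+\tfrac1\eta\big[D(z,\bar x)-D(x^+,\bar x)-A_0D(z,x^+)\big].\end{aligned} \tag{14}$$
For $z=x_k$ and $\bar z=\bar x_k$, the right side is at most $\|e_k\|\|\Delta_k\|-(AD_k-BD_{k-1})/\eta$. This proves (8) if $T=0$.

Let $T\ge1$. We have $\|\bar x_l-\bar x_{l-1}\|\le2\|\Delta_{l-1}\|+\|\Delta_{l-2}\|$. If $R$ bounds the norms of the points in (5), then (3) gives
$$\|e_k\|\le6(m-1)L\lambda(R)\sum_{j=1}^N\|\Delta_{k-j}\|.$$
Suppose that $\sum_{j=1}^N\|\Delta_{k-j}\|\le1$. Then we may take $R=\|x_k\|+2$, and $\lambda(R)$ is comparable to each $\lambda(\|x_{k-j}\|)$. By (2),
$$\|e_k\|\|\Delta_k\|\le C_\psi'L\sum_{j=1}^N(D_k+D_{k-j})$$
for a suitable $C'_\psi\geq 6(m-1)$. This is (8) at step $k$. If $m=2$, then $\lambda$ is constant and the supposition is unnecessary.

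Set $C_\psi=\max\{8C_\psi',4/\omega_1\}$. Since $N\le2T$, condition (6) makes the coefficient sum of $E$ at least $(A-B)/(2\eta)$. Suppose that $m>2$ and (8) holds before step $k$. Summing it and using (6) gives
$$\Big(\sum_{j=1}^N\|\Delta_{k-j}\|\Big)^2\le\frac N{\omega_1}\sum_{l<k}D_l\le\frac{2N\eta\,(\Phi(x_0)-\inf\Phi)}{\omega_1(A-B)}\le1.$$
Thus (8) holds for all $k$ by induction. For every $T$, summation now gives $\sum D_k<\infty$ and $\Phi(x_k)\le\Phi(x_0)$.

We finish with the usual weights for delayed recursions. Let $\ell_1,\dots,\ell_N\le0$ and $\sum_{j=0}^N\ell_j=(N+1)c>0$. Put $b_j=\sum_{i=j}^N(c-\ell_i)>0$. For any sequence $(u_k)$, comparing coefficients shows that
$$\sum_{j=1}^Nb_ju_{k+1-j}=\sum_{j=1}^Nb_ju_{k-j}+\sum_{j=0}^N(\ell_j-c)u_{k-j}. \tag{15}$$
Apply this to the coefficients of $E$ and to $u_k=D_k$. Then $\Phi(x_k)+\sum_jb_jD_{k-j}$ decreases by at least $c\sum_{j=0}^ND_{k-j}$ at step $k$. It is bounded below, and its limit is $\Phi_\infty$. This proves (9). ∎

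### Proof of Lemma 4

Fix $R$. Apply Lemma 2, without the parameter $s$, to
$$y=(x,\xi),\qquad v=F(x)+\xi^2,\qquad\mu=\|w\|+2\xi,$$
where $\|x\|\le R$, $\xi\in[0,1]$ and $w\in\hat\partial\Phi(x)$. The chain rule verifies its hypothesis. Call the resulting function $G_R$.

Let $\delta_k^2$ be the decrement $c\sum_jD_{k-j}$ in (9). If $k$ is large and $\|x_{k+1}\|\le R$, then $\|w_{k+1}\|\le C\delta_k$. Every $v\in[\Psi_{k+1},\Psi_{k+1}+\delta_k^2]$ has the form $F(x_{k+1})+\xi^2$ with $0\le\xi\le C\delta_k$. Therefore
$$G_R(\Psi_k)-G_R(\Psi_{k+1})\ge c\delta_k\ge c'\|\Delta_k\|.$$
So the steps ending in any fixed ball have finite total length.

Since $\Delta_k\to0$, a run with $\liminf\|x_k\|<\infty$ eventually stays in a ball. It therefore has finite length and a limit $x_*$, and $w_k\to0$. Inequality (14) with $z=x_*$ and $\bar z=\bar x_k$ gives $\Phi_\infty\le\Phi(x_*)$. Lower semicontinuity gives equality. Hence $0\in\partial\Phi(x_*)$. ∎

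### Proof of Lemma 5

Let $\mathcal R_v$ be the set of $s$ for which there is a radial state over $(s,v)$. Choose such a state definably in $(s,v)$. For fixed $v$, inequality (10) gives
$$1/M\le\|\partial_s\theta\|+|\partial_s\xi|+m\Lambda^{-1/2}\quad\text{almost everywhere on }\mathcal R_v.$$
The integral of the right side is bounded uniformly in $v$, as in Lemma 2. So $\mathcal R_v$ has boundedly many components, each of length at most some $H$.

For small $v$ of either sign, their left endpoints are given by finitely many monotone definable $C^1$ functions. The bounded ones are irrelevant for large $s$. Call the others $\varsigma_j$. They tend to $+\infty$ as $v\to0$, so after shrinking $v_0$ we have $v\varsigma_j'(v)<0$. Every radial state with $s$ large and $0<|v|\le v_0$ lies over some $\mathcal Z_j$.

Along an arc of states over $\mathcal Z_j$, the function $s-\varsigma_j(v(s))$ is bounded. Hence $\varsigma_j'(v)v'\to1$. By (10), $v'=q+o(P)$. Thus eventually
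$$\big|1/\varsigma_j'(v)-q\big|\le\frac{|q|+P}{2M+2}.$$
This holds for all states over $\mathcal Z_j$ with $s$ large, since otherwise choice would give an arc of violations. Claim 1 follows. For a radial state the right side is at most $|q|/2$, which gives claim 2. ∎

### Proof of Lemma 6

**Step 1: a definable set of steps.** A *window* consists of:

- points $y_0,\dots,y_{N+1}$, standing for $x_{k+1},\dots,x_{k-N}$;
- parameters $\beta^{(j)}\in[0,\bar\beta]$, defining $\bar y_j=y_j+\beta^{(j)}(y_j-y_{j+1})$ for $1\le j\le N$;
- coefficients as in (5), defining an estimate $g$ at $\bar y_1$;
- a number $\xi\in[0,1]$.

Write $r=e^s=\|y_0\|$. Define $\tau,\kappa,p,Q$ as for the run. In this proof, $\vartheta_j$ and $\sigma_j$ refer to the step from $y_{j+1}$ to $y_j$.

We require that $y_0$ solve (4) for $(\bar y_1,g)$, that $\tau\le\Lambda^{-1/2}$, and that every $F(y_j)\le1$. The windows form a definable set containing all late steps of the run. Both assertions persist when $a$ increases. By Lemma 1, it suffices to prove them along one arc of windows, with $C$ independent of the arc. Below, $a$ denotes a negligible function that may grow from line to line. In particular, we may assume $\tau\le a$.

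**Step 2: moving the window onto one sphere.** Let $y$ be any of the points $y_j,\bar y_j$. The definable function $\log\|y(s)\|-s$ is $O(\tau)$, and its derivative tends to $0$. Hence there is $\tilde s=s+O(\tau)$ such that $\tilde y:=y(\tilde s)$ has norm $e^s$. For every bounded definable function $u$ of the arc parameter,
$$|u(\tilde s)-u(s)|\le a\tau. \tag{16}$$
In particular, $\|\theta(\tilde y)-\theta(y)\|\le a\tau$.

All terms of $\Phi$ are bounded below and $F(y_j)\le1$, so each $f_i(y_j)$ is bounded. Take a step of length $\lambda^{-1/2}$ against $\nabla f_i(y_j)$, where $\lambda=\lambda(r)$. Inequality (3) and the lower bound on $f_i$ give $\|\nabla f_i(y_j)\|\le C\lambda^{1/2}$. The same bound holds at $\bar y_j$, because $\|\bar y_j-y_j\|\le\lambda^{-1/2}$.

Apply (16) to $\lambda^{-1/2}\nabla f_i(y)$. Since $\lambda(e^s)$ has a bounded logarithmic derivative, we get
$$r\|\nabla f_i(\tilde y)-\nabla f_i(y)\|\le C\Lambda^{1/2}\tau\le\Lambda a\tau. \tag{17}$$
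Taylor expansion of $\theta$ also gives
$$\theta(\bar y_j)=\theta(y_j)+\beta^{(j)}\big(\theta(y_j)-\theta(y_{j+1})\big)+O(\tau^2).$$

Let $z$ and $\bar z$ be the moved copies of $y_1$ and $\bar y_1$. Then
$$\big|\|y_0-z\|/r-\vartheta_0\big|\le a\tau,\qquad\|z-\bar z\|/r\le\bar\beta\vartheta_1+a\tau.$$
The moved copies of $\bar y_j$ and $\bar y_{j+1}$ are within $r(2\vartheta_j+\vartheta_{j+1}+a\tau)$ of each other. Combining (3), (5) and (17) gives
$$r\|g-\nabla f(\bar z)\|\le\Lambda\Big(\gamma\sum_{j=1}^N\vartheta_j+a\tau\Big). \tag{18}$$

**Step 3: proof of (12).** By (3) and (18),
$$r\|\nabla f(y_0)-g\|\le\Lambda(C\kappa+a\tau).$$
Since $\nabla\psi(x)$ is parallel to $x$, the component of $r(\nabla\psi(y_0)-\nabla\psi(\bar y_1))$ orthogonal to $y_0$ satisfies the same bound. For the radial component, Taylor expansion gives
$$\langle\nabla\psi(y_0)-\nabla\psi(\bar y_1),y_0\rangle=r^2\omega''(r)\,(\sigma_0-\beta^{(1)}\sigma_1)+O(\Lambda\tau^2).$$
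Substituting into the definition of $w_{k+1}$ proves (12).

**Step 4: proof of (13).** On the sphere of radius $r$, we have $D(y,y')=\frac\Lambda2\|\theta(y)-\theta(y')\|^2$. Since $\|z\|=\|y_0\|=r$, every $x\neq 0$ satisfies
$$D(z,x)-D(y_0,x)=\tfrac12r\,\omega'(\|x\|)\big(\|\theta(z)-\theta(x)\|^2-\|\theta(y_0)-\theta(x)\|^2\big).$$
Changing $x$ from $\bar y_1$ to $\bar z$ changes this quantity by at most $\Lambda a\tau(\kappa+a\tau)$. At that cost, we may replace $\bar x$ by $\bar z$ in (14). All remaining divergences are then between points of the sphere.

In case (a) we have $\bar z=z$. In case (b) we discard the nonpositive multiple of $D(y_0,\bar z)$. Using Step 2 and $2\vartheta_0\vartheta_j\le\vartheta_0^2+\vartheta_j^2$, we obtain in both cases
$$F(z)\ge F(y_0)+\Lambda\big[\tfrac12E(\vartheta_0^2,\dots,\vartheta_N^2)-\varepsilon\kappa^2-a^2\tau^2\big]. \tag{19}$$
The mixed error $a\tau\kappa$ was absorbed by Young's inequality.

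Let $\tilde s$ be the parameter used to move $y_1$. Apply (16) to $\xi(\cdot)$ and to the bounded definable function
$$u=G\big(\log\|y_1\|,\ F(y_1)+\Lambda(\log\|y_1\|)\,\xi^2\big).$$
This gives $\xi(\tilde s)^2\ge(1-\varepsilon)\xi(s)^2-a^2\tau^2$ and
$$G\big(s,F(z)+\Lambda\xi(\tilde s)^2\big)=u(\tilde s)\le u(s)+a\tau.$$
Now (13) follows from (19) and the monotonicity of $G$. ∎

### Proof of Lemma 7

Write $t_-=\max\{-t,0\}$. We first show that $(Q_k)_-=o(\tau_k)$. If $\tau_k=0$, then $Q_k=0$ by (12). Otherwise, consider the state
$$(x_{k+1},w_{k+1},v),\qquad v=\Psi_{k+1}+\Lambda_{k+1}\tau_k^2.$$
Here $v>0$, $v\to0$, and $P\le C\Lambda_{k+1}\tau_k$. Fix $\epsilon>0$. If $Q_k<-\epsilon\tau_k$, this state is radial for some $M$ depending on $\epsilon$ but not on $k$, and it has $vq>0$. Lemma 5 excludes this for large $k$.

Inequality (12) now gives
$$(\sigma_k)_-\le\bar\beta(\sigma_{k-1})_-+C\kappa_k+o(\tau_k).$$
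Put $\hat a_k=\hat a(s_{k+1})$, so that $\hat a_k/\hat a_{k-1}\to1$. For partial sums starting at a large $k_0$,
$$\sum\hat a_k(\sigma_k)_-\le C+C\sum\hat a_k\kappa_k+\sum o(\hat a_k\tau_k).$$
Also $\hat a_k\sigma_k=\int_{s_k}^{s_{k+1}}\hat a+o(\hat a_k\tau_k)$, and these integrals have bounded partial sums.

Use $|\sigma|=\sigma+2\sigma_-$ and $\tau_k\le C(\kappa_k+\sum_j|\sigma_{k-j}|)$ to get
$$\sum\hat a_k\tau_k\le C+C\sum\hat a_k\kappa_k+\sum o(\hat a_k\tau_k).$$
The last sum can be absorbed on the left. ∎

### Proof of Theorem 1

By Lemma 4, we may assume that $\|x_k\|\to\infty$. It suffices to prove $\sum\kappa_k<\infty$. All estimates below are for large $k$.

**Step 1: storing the memory.** Apply (15) to $E/2$ and $u_k=\vartheta_k^2$. This gives a sequence with
$$Y_{k+1}=Y_k+E_k-c\kappa_k^2,\qquad0\le Y_k,Y_{k+1}\le C\kappa_k^2.$$
By (12),
$$\sigma_k^2-\bar\beta\sigma_{k-1}^2\le C(Q_k^2+\kappa_k^2)+o(\tau_k^2).$$
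Apply (15) to the form $u_0-\bar\beta u_1$ and to $u_k=\sigma_k^2$. After rescaling, we get a sequence with
$$R_{k+1}\le R_k-4\tau_k^2+C(Q_k^2+\kappa_k^2),\qquad0\le R_k,R_{k+1}\le C\tau_k^2.$$

These constants do not depend on $\varepsilon$. Fix $\varepsilon$ small relative to them, and take $a$ from Lemma 6. Define
$$\xi_k^2=Y_k+a(s_k)^2R_k,\qquad v_k=F_k+\Lambda_k\xi_k^2,\qquad\zeta_k=\kappa_k+a_k\tau_k.$$
Then $v_k\to0$ and $a(s_k)/a_k\to1$. The two memory estimates imply
$$(1-\varepsilon)\xi_k^2+E_k-\varepsilon\kappa_k^2-a_k^2\tau_k^2-\xi_{k+1}^2\ge X_k:=2c_*\zeta_k^2-C_*a_k^2Q_k^2$$
for fixed $c_*,C_*>0$. Hence (13) yields
$$G(s_{k+1},v_{k+1}+\Lambda_{k+1}X_k)\le G(s_k,v_k)+a_k\tau_k. \tag{20}$$
We also have
$$\xi_{k+1}\le C\zeta_k,\qquad p_{k+1}\le C\Lambda_{k+1}\zeta_k,\qquad|Q_k|\le C\tau_k. \tag{21}$$

**Step 2: flattening $G$.** The number $X_k$ may be negative, and $G$ may be steep. To limit the resulting loss, take Lemma 5 with $M=1$. Define $\hat G$ by $\hat G(s,-\infty)=0$ and
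$$\partial_v\hat G(s,v)=\min\Big(\{\partial_vG(s,v)\}\cup\big\{|\varsigma_j'(v)|/a(s):(s,v)\in\mathcal Z_j\big\}\Big).$$
For each $s$, the line splits definably into boundedly many intervals on which this is the derivative of $G(s,\cdot)$ or of some $\pm\varsigma_j/a(s)$. Thus $\hat G$ is definable and bounded. Both $\hat G$ and $G-\hat G$ are nondecreasing in $v$.

There is a negligible $\tilde a$ such that, for large $s$, $|s^+-s|\le1$ and all $v,v^+$,
$$\hat G(s^+,v^+)-\hat G(s,v)\le\big[G(s^+,v^+)-G(s,v)\big]_++\tilde a(s)|s^+-s|. \tag{22}$$
To prove this, consider an arc $(v(s),s^+(s),v^+(s))$. Moving from $(s,v(s))$ to $(s^+,v(s^+))$ changes both $G$ and $\hat G$ by at most a negligible multiple of $|s^+-s|$. At the fixed value $s^+$, any increment of $\hat G$ is at most the positive part of the increment of $G$. So (22) holds on each arc, and Lemma 1 makes it uniform.

By (22), inequality (20) holds for $\hat G$, with a larger negligible coefficient on its last term.

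**Step 3: descent of $\hat G$.** Write $\Lambda=\Lambda_{k+1}$ and $q=q_{k+1}$. We examine the states $(x_{k+1},w_{k+1},v)$ for $v$ near $v_{k+1}$.

Suppose first that $C_*a_k^2Q_k^2\le c_*\zeta_k^2$. Then $X_k\ge c_*\zeta_k^2$. On the interval $[v_{k+1},v_{k+1}+c_*\Lambda\zeta_k^2]$, the bounds (21) give $P+a_k|q|\le C\Lambda\zeta_k$. By (11) and claim 1 of Lemma 5, $\partial_v\hat G\ge1/(C\Lambda\zeta_k)$ almost everywhere on that interval. So $\hat G$ increases across it by at least $c\zeta_k\ge c\kappa_k$. This conclusion is trivial if $\zeta_k=0$.

Otherwise $\zeta_k<Ca_k|Q_k|$. On the interval $[v_{k+1}-C_*\Lambda a_k^2Q_k^2,v_{k+1}]$, we have
$$P\le C\Lambda a_k|Q_k|\le|q|,$$
so the states are radial. Claim 2 of Lemma 5 gives $\partial_v\hat G\le2/(a_k|q|)$ almost everywhere there. Thus $\hat G$ varies on that interval by at most $Ca_k|Q_k|\le Ca_k\tau_k$. In this case we also have $\kappa_k\le Ca_k\tau_k$.

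In both cases, for one negligible $\hat a$,
$$\hat G(s_{k+1},v_{k+1})\le\hat G(s_k,v_k)-c\kappa_k+\hat a(s_{k+1})\tau_k.$$
Sum this inequality and apply Lemma 7. Since $\hat G$ is bounded, all partial sums satisfy
$$c\sum\kappa_k\le C+C\sum\hat a(s_{k+1})\kappa_k.$$
Since $\hat a\to0$, it follows that $\sum\kappa_k<\infty$. ∎

### Proof of Theorem 2

The notation in this proof is independent of Section 4.2.

**Step 1: the instance.** Choose nondecreasing, piecewise polynomial $C^2$ functions as follows.

- $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.
- $\varrho(Z)=Z$ on $[0,1]$, $\varrho'\le1$, and $\varrho'=0$ outside $[-1,2]$.
- $\pi=0$ on $(-\infty,1]$, $\pi'\ge1+3\max\chi'$ on $[2,18]$, and $\pi'=0$ on $[19,\infty)$.

Put $R=2+2(\max\pi)(\max\chi')$. For $x=(t,w,u,z,y)$, write $\vartheta=w/t$, $U=tu$ and $Z=tz$. Define
$$W=W_0-\vartheta\chi(U-5)-\chi(U-15)\varrho(Z)+\pi(U)\chi(Z-R),$$
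$$f=t^{-2}W-\tfrac12z^2,\qquad f_i=f+\phi_i,\qquad\{\phi_i\}=\{0,\ \pm yz,\ \pm y^2\}.$$
Let $h$ be the indicator of $\{0\le z\le1,\ |y|\le1\}$.

The variable $U$ acts as a timer. It selects the outward direction in the $(t,w)$-plane and eventually makes $z$ grow. Large values of $Z$ reset the timer. Sampling errors, acting through $y$, can return $z$ to zero.

The formulas and their first two derivatives are bounded on $\{t\ge\frac12,\ |\vartheta|,|u|,|z|,|y|\le2\}$. Multiply them by a common semialgebraic $C^2$ cutoff, a product of functions of $t,\vartheta,u,z,y$. Choose it supported in that region and equal to $1$ near
$$\mathcal K=\{t\ge1,\ \ \vartheta,u,z\in[0,1],\ \ |y|\le1\}.$$
The resulting $f_i$ have the stated global properties.

**Step 2: the recursion.** Put
$$\Theta=-t^3\partial_tf=2W+\vartheta W_\vartheta-UW_U-ZW_Z.$$
On $\mathcal K$, the difference $\Theta-2W_0$ is bounded independently of $W_0$. Fix $W_0\ge1$ so that $W_0\le\Theta\le3W_0$.

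The error is zero at each epoch start. Within an epoch it obeys
$$e_{k+1}=e_k+\nabla\phi_{i_{k+1}}(x_{k+1})-\nabla\phi_{i_{k+1}}(x_k).$$
So it has only two components, $e^z$ and $e^y$. On $\mathcal K$, one step is
$$t^+=t+\eta\Theta t^{-3},\qquad w^+=w+\eta\chi(U-5)t^{-3},\qquad u^+=u+\eta\mathcal F_U/t,$$
$$z^+=\Pi_{[0,1]}\big(z+\eta\mathcal F_Z/t-\eta e^z\big),\qquad y^+=\Pi_{[-1,1]}(y-\eta e^y),$$
where
$$\mathcal F_U=\vartheta\chi'(U-5)+\chi'(U-15)\varrho(Z)-\pi'(U)\chi(Z-R),$$
$$\mathcal F_Z=Z+\chi(U-15)\varrho'(Z)-\pi(U)\chi'(Z-R).$$
The choices in Step 1 imply the following.

- $Z/2\le\mathcal F_Z\le Z+\chi(U-15)$, with equality on the right if $Z\le1$.
- $\mathcal F_U\ge0$ if $Z\le R$.
- $\mathcal F_U\le0$ if $U\le5$ or $U\ge16$.
- $\mathcal F_U\le-1$ if $Z\ge R+1$ and $U\in[2,18]$.

Choose $\eta_0\le1$ so that $\eta_0|\mathcal F_U|\le\frac12$ and $\eta_0|\pi''|\le1$. Start at $(t_0,0,2/t_0,0,0)$. Throughout, $t_0$ is large in terms of $\eta$, $\varepsilon$, and $T$ or $\mathsf p$.

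Induction gives $0\le w\le t$, $U\ge1$ and $u^+\le\max\{u,16.5/t\}$. Hence the run stays in $\mathcal K$. Also $t_k^4\ge t_0^4+\eta k$, so $\|x_k\|\to\infty$.

Define
$$S=Z+t\|e\|_1+\chi(U-15)+t^{-4}.$$
We have $|z^+-z|+|y^+-y|\le\eta S/t$, and $\|e\|_1$ increases by at most twice this amount. The term $\chi(U-15)$ can increase only when $U\in[14,16]$, and then by at most $C\eta(Z+t^{-4})$. Thus, for an absolute constant $C_1$,
$$S_{k+1}\le\exp(C_1\eta)\,S_k. \tag{23}$$
Require also that $\eta_0\le1/(32C_1)$.

**Step 3: cycles.** Call an epoch start *clean* if $z=0$ and $U\le3$. The initial point is clean. A *cycle* begins at a clean start and ends at the first clean start after $U$ has exceeded $15$.

Until $U$ exceeds $15$, we have $z=0$ and $e=0$, whichever indices are drawn. During this period $u$ is nondecreasing, so $U$ does pass $15$. It changes by less than $1$ per step. Each cycle therefore contains two stretches on which $u$ is constant.

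- While $U$ rises from at most $3$ to above $5$, $w$ is constant and $t$ grows by a factor of at least $5/3$.
- While $U$ rises from $[6,7]$ to above $15$, $w^+-w\ge(t^+-t)/(3W_0)$ and $t$ more than doubles.

Suppose that there are infinitely many cycles and that $w_k/t_k$ converges. The first stretches force its limit to be $0$. The second force it to be at least $1/(3W_0)$, a contradiction. So infinitely many cycles rule out convergence of $x_k/\|x_k\|$.

**Step 4: returning $z$ to zero.** Consider an epoch starting with $z=z_*>0$. Suppose that throughout the epoch $U\le3$, $z<1$, and $y$ moves by less than $1$. Then $\mathcal F_Z/t\in[z/2,z]$. We exhibit indices that make $z=0$ at the end of the epoch, provided that its length is at least $C_0/\eta$.

By the symmetry $y\mapsto-y$, assume that $y\le0$ initially. It will only increase, so its constraint is inactive. Put $q=-e^y$, $P=z+(e^z)_-$ and $l=\lceil1/\eta\rceil$.

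1. Draw $\phi=-yz$ for $l$ steps. Then $q$ gains each increment of $z$, and $e^z$ loses each increment of $y$. Inductively $q\ge0$, $e^z\le0$ and $z^+-z\ge\eta z_*/2$. The quantity $z+\|e\|_1$ grows by a factor of at most $1+3\eta$ per step. At the end, $q\ge z_*/2$ and $P\le\exp(6)z_*$.

2. Draw $\phi=-y^2$. Each step multiplies $q$ by $1+2\eta$ and $P$ by at most $1+\eta$. After an absolute constant times $l$ steps, $q\ge1000P$. Call the current value $P_*$.

3. Draw $\phi=yz$ for $2l$ steps. Now $q+z$ is constant, and $e^z$ gains $\eta q$ per step. Inductively $P\le(1+\eta)^{2l}P_*\le55P_*$ and $q\ge900P_*$. After $l$ steps, $e^z\ge899P_*$. From then on, $z$ falls by at least $800\eta P_*$ per step until it reaches $0$. This takes at most $l$ further steps.

4. Draw $\phi=0$ for the rest of the epoch. Since $e^z>0$, the coordinate $z$ stays at $0$.

The first three stages take $O(1/\eta)$ steps, which fixes the absolute constant $C_0$. In the loopless case, define $T=\lceil C_0/\eta\rceil$.

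**Step 5: a uniform chance of ending the cycle.** Put $\delta=\exp(-C_1\eta T)$, and assume $t_0^{-4}\le\delta/2$. Call an epoch start *active* if $S\ge\delta$. Call an active start *admissible* if also $U\le17$ and $Z\le t^{1/2}$. Within a cycle, active starts occur only after $U$ has exceeded $15$.

We claim that there are $J\in\mathbb N$ and $p_*>0$, independent of $t_0$, with the following property. From any admissible start, the cycle ends within $J$ epochs with conditional probability at least $p_*$.

Prescribe $J$ epochs of length $T$, and draw $\phi=0$ throughout the first $J-1$. These are exact gradient steps. While $Z\le1$, the sum $Z+\chi(U-15)$ is nondecreasing and at least $\delta/2$. So $Z$ gains at least $\eta\delta/2$ per step. Afterwards it grows by a factor of at least $1+\eta/2$ per step.

Once $Z\ge R+1$, the timer $U$ falls by at least $\eta/2$ per step until $U\le2$. Choose $J$ so that all this occurs within $J-1$ epochs. In the last epoch, use Step 4.

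We check the side conditions. Over these $JT$ steps, $t$ changes by a factor $1+O(t^{-4})$. Thus $U$ never exceeds $18$, and it stays below $3$ after reaching $2$. By (23), $z$, $\|e\|_1$ and the displacement of $y$ are $O(t^{-1/2})$. So Step 4 applies when $t_0$ is large, and the next epoch start is clean. The prescribed lengths and indices have probability bounded below independently of $t_0$. This proves the claim.

**Step 6: infinitely many cycles.** For a cycle beginning at $t=t_*$, put $H=\lceil(\log t_*)^{1/3}\rceil$. Consider three bad events.

- **(B1)** Some epoch, starting at a time $k$, is longer than $\log t_k/(4C_1\eta)$.
- **(B2)** In some cycle, one of the first $H$ active starts begins an epoch longer than $H$.
- **(B3)** Some cycle has at least $H$ active starts, and the first $H$ are all admissible.

For looped SARAH and large $t_0$, (B1) and (B2) are impossible. For loopless SARAH, $\eta\le\mathsf p/(32C_1)$ gives
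$$\Pr(\mathrm{B1})\le3\sum_k(t_0^4+\eta k)^{-2}.$$
In a given cycle, the conditional probability of (B2) is at most $H(1-\mathsf p)^H$.

For either version, apply Step 5 at the active starts numbered $1,J+1,2J+1,\dots$. This bounds the conditional probability of (B3) in a given cycle by $(1-p_*)^{\lfloor H/J\rfloor-1}$.

Cycle number $j\geq 0$ has $t_*\ge2^jt_0$. The bounds are therefore summable over cycles, and their total tends to $0$ as $t_0\to\infty$. Choose $t_0$ so that the bad events together have probability below $\varepsilon$.

Suppose that none of them occurs. Consider one of the first $H$ active starts of a cycle, at time $k$. Let $k'$ be the last inactive epoch start before it. Such a start exists in the same cycle, because clean starts are inactive. By (23) and the absence of (B1) and (B2),
$$S_k\le t_{k'}^{1/4}\exp(C_1\eta H^2)\le t_k^{1/2}.$$
Moreover, $U_{k'}<16$ and $k-k'=O(\log t_{k'})$, so
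$$U_k\le16.5\,t_k/t_{k'}\le17.$$
Thus the start is admissible. Since (B3) does not occur, every cycle has fewer than $H$ active starts.

Finally, suppose that a cycle never ends. Then there are only finitely many active starts, and consequently
$$Z_k+\chi(U_k-15)<1\quad\text{for all large }k. \tag{24}$$
For looped SARAH, this follows from (23) and the definition of $\delta$. For loopless SARAH, each time violating (24) is an active start with conditional probability $\mathsf p$. So the implication holds almost surely by the conditional Borel–Cantelli lemma.

Under (24), we have $\mathcal F_U\ge0$, so $u_k$ is eventually positive and nondecreasing. Since $t_k\to\infty$, it follows that $U_k\to\infty$, contradicting (24).

Hence, with probability at least $1-\varepsilon$, every cycle ends and there are infinitely many cycles. Step 3 completes the proof. ∎

### Proof of Proposition 2

At a critical point, the derivative of $\Phi$ along the feasible curve $(cU,V/c)$ vanishes at $c=1$. Hence $\operatorname{Tr}(U^\top\mathcal LU)=0$. Since the graph is connected, all rows of $U$ are equal, and so are all rows of $UV$. Every critical value is therefore at least $\Phi_{\rm mean}$. Lemma 4 gives $r_k\to\infty$, and Theorem 1 gives the limit $(\bar U,\bar V)$.

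Put $\hat U_k=r_kU_k$ and $\hat V_k=V_k/r_k$. The products $\hat U_k\hat V_k$ are bounded because $\Phi(x_k)$ is bounded. If $\bar V$ has full row rank, then $\hat U_k$ is bounded as well.

For $m=4$, estimates (2) and (3), together with $D_k\to0$, give $\|w_k\|=o(r_k)$. The $U$-block of $w_k/r_k$ belongs to
$$(\hat U_k\hat V_k-X)\hat V_k^\top+\mu_0r_k^{-2}\mathcal L\hat U_k+\mathcal N(\hat U_k),$$
where $\mathcal N$ is the normal cone of the nonnegative orthant. So every cluster point of $\hat U_k$ satisfies the optimality condition of $\min_{U\ge0}\frac12\|X-U\bar V\|_F^2$. That problem is strongly convex, so $\hat U_k$ converges to its unique solution. ∎
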